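# ON SYSTEMS OF SPLIT GENERALISED MIXED EQUILIBRIUM PROBLEMS WITH NO PRIOR KNOWLEDGE OF THE FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the system of split generalised mixed equilibrium problems of Alakoya, Taiwo and Mewomo, each image $A_ix$ must solve its own problem and also lie in the feasible sets of all the others. We ask when a solution can be approximated if these sets are accessible only through the resolvents. For consistent monotone systems whose convex terms have dense domains, the answer depends on how fast those terms blow up. A class of systems defined by a family of growth rates admits a convergent method if and only if the family has a common majorant. If it has one, an inertial self-adaptive viscosity algorithm converges strongly, with no constraint qualification and no knowledge of operator norms. This covers all real-valued and all semialgebraic convex terms. If it has none, every method fails, even a randomised one, already for two problems in the plane. We also construct one system in Hilbert space with computable resolvents for which no computable sequence converges weakly to a solution.

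**Key Words and Phrases:** System of split generalised mixed equilibrium problems, resolvent, inertial algorithm, multivalued demicontractive mapping, strong convergence, unsolvability.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15, 90C33, 03D78.

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $g:D\times D\to\mathbb R$, $Q:D\to H$ and $\varphi:D\to\mathbb R\cup\{+\infty\}$, write $GMEP(g,Q,\varphi)$ for the set of $x\in\operatorname{dom}\varphi$ such that
$$g(x,y)+\langle Qx,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in D.$$
Extending the systems of Ugwunnadi and Ali [16] and of Karahan and Jolaoso [7], Alakoya, Taiwo and Mewomo [1, Definition 1.4] posed the *System of Split Generalised Mixed Equilibrium Problems* (SSGMEP). We state it together with their fixed point constraint.

**Definition 1.1.** For $i=1,\dots,m$, let $(f_i,P_i,\phi_i)$ be such data on $C_i\subset H_1$, and $(g_i,Q_i,\varphi_i)$ on $D_i\subset H_2$. Let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i$ be a multivalued mapping on $C_i$ with fixed point set $F(S_i)$. The problem is to find $x$ with
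$$x\in F(S_i)\cap GMEP(f_i,P_i,\phi_i),\qquad A_ix\in GMEP(g_i,Q_i,\varphi_i)\quad\text{for all }i,\tag{1.1}$$
$$A_ix\in D_j\quad\text{for all }i\ne j.\tag{1.2}$$
We denote the solution set by $\Gamma$ and call (1.2) the *cross constraints*.

The algorithm of [1] reaches the data in $H_2$ only through their resolvents $T^{g_i}_s$, in the step
$$z_{n,i}=w_n-\lambda_{n,i}A_i^*(I-T^{g_i}_{s_{n,i}})A_iw_n,\qquad \liminf_n s_{n,i}>0.$$
This step never pairs $A_i$ with $D_j$ for $i\ne j$, and the limit can violate (1.2); see Example 4.3.

Three neighbouring problems are ordinary split common fixed point problems. One may drop (1.2). One may require every $A_ix$ to solve every problem in $H_2$, as in the set $\Omega$ displayed in [1]. Or one may assume that the projections onto the $D_j$ are available. Definition 1.1 with resolvents alone is different, because $D_j$ is the closure of the *range* of $T_s^{g_j}$ when $\operatorname{dom}\varphi_j$ is dense in $D_j$. The resolvents then still determine $\Gamma$, which suggests the following question.

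*Can the SSGMEP be solved from its resolvents?*

For a single set the answer is classical. The resolvent of a maximal monotone operator tends to the projection onto its closed domain as $s\to0$ [2], and Pazy [12] obtained the least-norm point of $\overline{\operatorname{ran}}(I-N)$ from the iterates of a nonexpansive mapping $N$. For several operators, the methods of Passty [11] and Combettes [5] yield a common point of the domains, provided an inclusion for the sum has a solution. In our problem only the closures of the domains need meet. For such pathological cases, Ryu, Liu and Yin [14] studied approximate feasibility of Douglas–Rachford iterates. Vanishing resolvent parameters were recently considered in [18], in the regime where the limit still solves the equilibrium problem. We need the opposite regime.

On the negative side, Ryu [13] proved an impossibility theorem for a restricted form of resolvent splitting. Neumann [10] showed that computable nonexpansive mappings can have only noncomputable fixed points. In his setting, however, a fixed point is always the limit of a computable sequence.

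We answer the question under the standing assumptions of Section 2. Our main result, Theorem 3.4, says that a growth class can be solved from resolvents exactly when its growth rates have a common majorant. The negative half places no restriction on the form of the method. In particular, systems with real-valued $\varphi_j$ can be solved, while general systems cannot. Theorem 3.5 treats uniquely solvable systems, and Theorem 3.6 gives one system that defeats all computable sequences.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection, and $a^+=\max\{a,0\}$. The Pompeiu–Hausdorff metric on the family $CB(C)$ of nonempty closed bounded subsets of $C$ is denoted by $\mathcal H$.

**Assumption 2.1.** A *problem* always means an instance of Definition 1.1 with $\Gamma\neq\emptyset$ and the following properties.

- (A1) Each bifunction $g\in\{f_i,g_i\}$ satisfies $g(x,x)=0$, $g(x,y)+g(y,x)\le0$ and $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$. It is convex and lower semicontinuous in its second variable.
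- (A2) $P_i$ and $Q_i$ are continuous and monotone.
- (A3) $\phi_i$ and $\varphi_i$ are proper, convex and lower semicontinuous, and $\operatorname{dom}\varphi_i$ is dense in $D_i$.
- (A4) $S_i:C_i\to CB(C_i)$, and there is $\kappa\in[0,1)$ such that for $p\in F(S_i)$ and $x\in C_i$,
$$S_ip=\{p\},\qquad \mathcal H(S_ix,S_ip)^2\le\|x-p\|^2+\kappa\, d(x,S_ix)^2 .$$
 Moreover, $u_n\rightharpoonup q$, $v_n\in S_iu_n$ and $u_n-v_n\to0$ imply $q\in F(S_i)$.

Put $G(x,y)=g(x,y)+\langle Qx,y-x\rangle$.

**Lemma 2.2** ([17]; see also [1]). *For $s>0$ and $z\in H$ there is exactly one $t=T_s^gz\in\operatorname{dom}\varphi$ with*
$$\langle z-t,y-t\rangle\le s\,[G(t,y)+\varphi(y)-\varphi(t)]\quad\text{for all }y\in D.\tag{2.1}$$
*The mapping $T^g_s$ is firmly nonexpansive, and its fixed point set is $GMEP(g,Q,\varphi)$.*

By (A4),
$$\|v-p\|^2\le\|u-p\|^2+\kappa\|u-v\|^2\qquad(u\in C_i,\ v\in S_iu)\tag{2.2}$$
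for every $p\in F(S_i)$. Conversely, if $p\in C_i$ satisfies (2.2), then $p\in F(S_i)$, as one sees by taking $u=p$. Each inequality (2.2) is affine in $p$. Hence $F(S_i)$ and $\Gamma$ are closed and convex.

**Lemma 2.3.** *Let $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup b_n\le b\in\mathbb R$. Then $\limsup a_n\le b$.*

*Proof.* For $b'>b$ we eventually have $(a_{n+1}-b')^+\le(1-\beta_n)(a_n-b')^+$. ∎

**Definition 2.4.** A *gauge* is a nondecreasing function $\omega:\mathbb N\to[1,\infty)$. We say that $\varphi$ has *growth $\omega$ at* $y\in D$ if there are $y_0\in D$ and $c>0$ with
$$\varphi\big(y+\tfrac1k(y_0-y)\big)\le c\,\omega(k)\quad\text{for all }k\ge1.$$
Let $\mathcal G$ be a nonempty family of gauges. The class $\mathcal P(\mathcal G)$ consists of the problems in which every $\varphi_j$ has, at each point of $D_j$, growth $\omega$ for some $\omega\in\mathcal G$. A *majorant* of $\mathcal G$ is a gauge $\omega^*$ such that $\omega=O(\omega^*)$ for each $\omega\in\mathcal G$.

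If $\varphi(y)<\infty$, then $\varphi$ has growth $\omega$ at $y$ for every gauge (take $y_0=y$). If $\dim H_2<\infty$, it has some growth at every $y\in D$ (take $y_0$ in the relative interior of $\operatorname{dom}\varphi$). Every countable family has a majorant, but the family of all gauges has none.

**Definition 2.5.** A *resolvent method* knows the operators $A_i$ and all data in $H_1$. At step $n$ it chooses a *query* $(j,s,z)$ with $s>0$ and $z\in H_2$, receives the *answer* $T_s^{g_j}z$, and outputs $x_n\in H_1$. Queries and outputs are arbitrary functions of the known data and of the answers received so far. A *randomised* resolvent method is a family of such methods, indexed by a probability space, whose queries and outputs on each problem are measurable.

Methods with finitely many queries per iteration are included, by repeating outputs.

Our negative results use one model. Let $E$ be a Hilbert space, $H=E\times\mathbb R$ and $L=E\times\{1\}$. Let $\varphi$ be a proper lower semicontinuous convex function on $H$ that attains its minimum at $0$. Define the problem $\Pi(\varphi)$ by
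$$m=2,\quad H_1=H_2=D_1=H,\quad C_1=C_2=L,\quad D_2=\overline{\operatorname{dom}\varphi},\quad A_1=I,\quad A_2=0,\quad\varphi_2=\varphi,$$
with $S_ix=\{x\}$ and all remaining data zero. Then
$$\Gamma=L\cap\overline{\operatorname{dom}\varphi},\qquad T_s^{g_1}=I,\qquad T_s^{g_2}z=\operatorname{prox}_{s\varphi}z:=\operatorname*{arg\,min}_y\Big\{\varphi(y)+\frac{\|y-z\|^2}{2s}\Big\}.$$

## 3. Main results

Fix a gauge $\omega$ and a contraction $h:H_1\to H_1$ with constant $\mu\in[0,1)$. The control parameters satisfy:

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (B2) $k_n\in\mathbb N$, $k_n\alpha_n\to\infty$, $\epsilon_n=1/k_n$ and $s_n=1/(k_n\omega(k_n))$;
- (B3) $\delta\in(\kappa,1)$.

One may take $\alpha_n=1/(n+1)$ and $k_n=n^2$.

**Algorithm 3.1.**

**Step 0.** Take any $x_0,x_1\in H_1$ and put $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

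**Step 2.** Put $t_{n,ii}=T_1^{g_i}A_iw_n$. For $i\ne j$, choose $t_{n,ij}$ with
$$\|t_{n,ij}-T^{g_j}_{s_n}A_iw_n\|\le\epsilon_n.$$

**Step 3.** With $e_{n,ij}=A_iw_n-t_{n,ij}$, compute
$$z_{n,i}=w_n-\frac1m\sum_{j=1}^m\lambda_{n,ij}A_i^*e_{n,ij},\qquad \lambda_{n,ij}=\frac{\|e_{n,ij}\|^2}{\|e_{n,ij}\|^2+\|A_i^*e_{n,ij}\|^2},$$
where $\lambda_{n,ij}=1$ if $e_{n,ij}=0$.

**Step 4.** Put $u_{n,i}=T_1^{f_i}z_{n,i}$, choose $v_{n,i}\in S_iu_{n,i}$, and compute
$$y_n=\frac1m\sum_{i=1}^m\big(\delta u_{n,i}+(1-\delta)v_{n,i}\big),\qquad x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)y_n.$$
Increase $n$ by one and go to Step 1.

The inertial viscosity framework follows [1, 9], and the step size is a damped form of that in [8]. The cross constraints enter in Step 2.

**Remark 3.2.** Step 2 can be carried out with $T_1^{g_j}$ alone. Let $0<s\le 1$ and $t=T_sz$. By (2.1), $t=T_1\zeta$ for $\zeta=t+(z-t)/s$. This $\zeta$ is the fixed point of the $(1-s)$-contraction $\zeta\mapsto z+(1-s)(I-T_1)\zeta$. Its Picard iterates from $\zeta_0=z$ therefore satisfy
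$$\|T_1\zeta_l-T_sz\|\le(1-s)^l\|z-T_1z\|/s .$$

Let $\Gamma_\omega$ be the set of $p\in\Gamma$ such that $\varphi_j$ has growth $\omega$ at $A_ip$ whenever $i\ne j$.

**Theorem 3.3.** *Let Assumption 2.1 and (B1)–(B3) hold, and let $\hat x$ be the unique point with $\hat x=P_\Gamma h(\hat x)$. If $\hat x\in\overline{\Gamma_\omega}$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\hat x$.*

**Theorem 3.4.** *For a nonempty family $\mathcal G$ of gauges, the following are equivalent.*

1. *$\mathcal G$ has a majorant.*
2. *For some gauge $\omega$, Algorithm 3.1 converges strongly to a solution on every problem in $\mathcal P(\mathcal G)$.*
3. *Some randomised resolvent method converges almost surely to a solution on every problem $\Pi(\varphi)\in\mathcal P(\mathcal G)$ with $H=\mathbb R^2$.*

The next two theorems assume no growth condition.

**Theorem 3.5.** *Consider problems with $S_ix=\{x\}$ that have exactly one solution.*

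1. *If $\dim H_1<\infty$, one resolvent method converges to the solution on all of them.*
2. *If $m=2$ and $H_1=H_2=\ell^2\times\mathbb R$, no deterministic resolvent method converges weakly to the solution on all of them.*

Call a vector in $\ell^2\times\mathbb R$ *rational* if it has finite support and rational coordinates. A sequence is *computable* if a program approximates its $n$th term in norm by a rational vector, to any requested accuracy. A resolvent is *computable* if a program does the same for $T_sz$, given rational $s$ and $z$.

**Theorem 3.6.** *There is a problem $\Pi(\varphi)$ in $\ell^2\times\mathbb R$ with computable resolvents and $\Gamma\ne\emptyset$ such that no computable sequence converges weakly to a point of $\Gamma$.*

We begin with three lemmas for Theorem 3.3. The first says that a resolvent with small parameter almost satisfies the characteristic inequality of the projection onto $D_j$. Related bounds are used to describe domains of monotone operators in [15].

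**Lemma 3.7.** *Let $\varphi_j$ have growth $\omega$ at $y\in D_j$. There is $M>0$ with the following property. If $k\in\mathbb N$, $0<s\le1/(k\omega(k))$, $z\in H_2$ and $\|e-(z-T_s^{g_j}z)\|\le1/k$, then*
$$\langle e,z-y\rangle\ge\|e\|^2-\frac Mk(1+\|z-y\|).\tag{3.1}$$

*Proof.* We drop the index $j$. Take $y_0$ and $c$ from Definition 2.4, and put
$$t=T_sz,\quad d=z-t,\quad r=1+\|z-y\|,\quad y_k=(1-\tfrac1k)y+\tfrac1ky_0.$$
By (2.1), the convexity of $G(t,\cdot)$ and the monotonicity of $G$,
$$\langle d,y_k-t\rangle\le s\big[\max\{-G(y,t),-G(y_0,t)\}-\varphi(t)+c\,\omega(k)\big].$$
Each of $G(y,\cdot)$, $G(y_0,\cdot)$ and $\varphi$ has a continuous affine minorant on $D$. So the bracket is at most $c_1(1+\|t-y\|)+c\,\omega(k)$, where $c_1\geq0$ is independent of $k,s,z$. We also have $1+\|t-y\|\le r+\|d\|$ and $\|y-y_k\|=\|y-y_0\|/k$. With $c_2=c_1+c+\|y-y_0\|$, it follows that
$$\|d\|^2-\langle d,z-y\rangle=\langle d,y-t\rangle\le\frac{c_2}k(r+\|d\|).\tag{3.2}$$
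If $\|d\|\ge r$, then (3.2) gives $\|d\|\le r+2c_2$. Hence $\|d\|\le(1+2c_2)r$ in every case. Replacing $d$ by $e$ increases the left side of (3.2) by at most $(2\|d\|+r)/k$. This proves (3.1). ∎

Taking $z=y\in\operatorname{dom}\varphi_j$ and $\omega\equiv1$, and then using density and nonexpansiveness, we recover the known fact
$$\lim_{s\to0}T_s^{g_j}y=y\qquad(y\in D_j).\tag{3.3}$$

Define the residual
$$\rho_n=\sum_{i,j}\|e_{n,ij}\|^2+\sum_i\big(\|z_{n,i}-u_{n,i}\|^2+\|u_{n,i}-v_{n,i}\|^2\big).$$

**Lemma 3.8.** *Let $p\in\Gamma_\omega$. There are $c,M>0$ such that, for all $n$,*
$$\|y_n-p\|^2\le\|x_n-p\|^2-c\rho_n+M\epsilon_n(1+\|x_n-p\|).\tag{3.4}$$
*Moreover, $\{x_n\}$ is bounded.*

*Proof.* Inequality (3.1) holds with $e=e_{n,ij}$, $z=A_iw_n$, $y=A_ip$ and $k=k_n$. For $i\ne j$ this is Lemma 3.7. For $i=j$ it holds with $M=0$, by firm nonexpansiveness.

Put $\lambda_*=(1+\max_i\|A_i\|^2)^{-1}$. Then $\lambda_*\le\lambda_{n,ij}\le1$ and $\lambda_{n,ij}\|A_i^*e_{n,ij}\|^2\le\|e_{n,ij}\|^2$. Expanding the square gives a constant $M_1$ with
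$$\|w_n-\lambda_{n,ij}A_i^*e_{n,ij}-p\|^2\le\|w_n-p\|^2-\lambda_*\|e_{n,ij}\|^2+M_1\epsilon_n(1+\|w_n-p\|).$$
The average of the right side over $j$ bounds $\|z_{n,i}-p\|^2$. Firm nonexpansiveness and (2.2) give
$$\|u_{n,i}-p\|^2\le\|z_{n,i}-p\|^2-\|z_{n,i}-u_{n,i}\|^2,$$
$$\|\delta u_{n,i}+(1-\delta)v_{n,i}-p\|^2\le\|u_{n,i}-p\|^2-(1-\delta)(\delta-\kappa)\|u_{n,i}-v_{n,i}\|^2.$$
Averaging over $i$ and using $\|w_n-x_n\|\le\epsilon_n\le1$, we obtain (3.4).

Let $r_n=\max\{1,\|x_n-p\|\}$. By (3.4), $\|y_n-p\|\le r_n+M\epsilon_n$. Since $\epsilon_n/\alpha_n$ is bounded, there is $M_2$ with
$$\|x_{n+1}-p\|\le(1-(1-\mu)\alpha_n)r_n+\alpha_nM_2\le\max\{r_n,M_2/(1-\mu)\}.$$
Boundedness follows by induction. ∎

**Lemma 3.9.** *Suppose that $\rho_n\to0$ and $x_n\rightharpoonup q$ along a subsequence. Then $q\in\Gamma$, and $x_{n+1}\rightharpoonup q$ along the same subsequence.*

*Proof.* Along the subsequence, each of $w_n$, $z_{n,i}$, $u_{n,i}$, $v_{n,i}$, $y_n$ and $x_{n+1}$ differs from $x_n$ by a sequence tending strongly to zero. Apply the demiclosedness principle for nonexpansive mappings [2] to $T_1^{f_i}$ at $z_{n,i}$ and to $T_1^{g_i}$ at $A_iw_n$, and apply (A4) at $u_{n,i}$. This shows that $q$ satisfies (1.1). Finally, $d(A_iw_n,D_j)\le\|e_{n,ij}\|+\epsilon_n\to0$ and $D_j$ is weakly closed, so $q$ satisfies (1.2). ∎

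*Proof of Theorem 3.3.* As $\Gamma_\omega\ne\emptyset$, Lemma 3.8 gives $R\ge\|\hat x\|$ with $\|x_n\|\le R$ for all $n$. Define
$$\Delta(p)=\sup\{\langle h(p)-p,q-p\rangle:\ q\in\Gamma,\ \|q\|\le R\}.$$
The function $\Delta$ is continuous, and $\Delta(\hat x)=0$.

Fix $p\in\Gamma_\omega$. From $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity,
$$\|x_{n+1}-p\|^2\le\alpha_n\mu\|x_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2+2\alpha_n\langle h(p)-p,x_{n+1}-p\rangle.$$
By (3.4), there is a constant $M_3$ such that
$$\|x_{n+1}-p\|^2\le(1-(1-\mu)\alpha_n)\|x_n-p\|^2+\alpha_nb_n,$$
$$b_n=2\langle h(p)-p,x_{n+1}-p\rangle+M_3\frac{\epsilon_n}{\alpha_n}-c(1-\alpha_n)\frac{\rho_n}{\alpha_n}.$$

We claim that $\limsup b_n\le2\Delta(p)$. The sequence $\{b_n\}$ is bounded above, so we may assume that its upper limit is finite. Choose a subsequence which realises this limit and along which $x_n\rightharpoonup q$. On it $\rho_n/\alpha_n$ is bounded, so $\rho_n\to0$. Lemma 3.9 and $\epsilon_n/\alpha_n\to0$ prove the claim.

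Lemma 2.3 now yields
$$\limsup_n\|x_n-p\|^2\le\frac{2\Delta(p)}{1-\mu}.$$
Letting $p\to\hat x$ within $\Gamma_\omega$, we conclude that $x_n\to\hat x$. ∎

We turn to Theorem 3.4. The idea is that finitely many queries cannot distinguish a constraint from a steep penalty. We impose a constraint, wait until the method approaches the resulting solution, and then replace the constraint by a penalty. Alternating constructions of this kind are familiar from summability theory [6] and from lower bounds for the Solvability Complexity Index [3]. Here we must also keep the accumulated penalties within a prescribed growth.

Write points of $\mathbb R^2$ as $(\xi,t)$. Put
$$B=[-1,1]\times[0,1],\qquad B_N=[-1,1]\times[0,1-1/N],\qquad \ell_{k,N}(\xi,t)=t-1+\frac{1-(-1)^k\xi}{2N}.$$
Then $\ell_{k,N}\le1$ on $B$, $\ell_{k,N}\le0$ on $B_N$, and $\ell_{k,N}(0,0)\le-\frac12$. Let $\psi_\emptyset(\xi,t)=1-\sqrt{1-t}$ on $B$, and $\psi_\emptyset=+\infty$ elsewhere.

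A *history of stage* $k\geq1$ is a list $\tau=((N_l,K_l))_{1\le l<k}$ of pairs of positive integers. For such a list and $N\in\mathbb N$, define
$$\psi_\tau=\psi_\emptyset+\sum_{l<k}K_l\,\ell_{l,N_l}^+,\qquad 
\psi_{\tau,N}=\begin{cases}\psi_\tau&\text{on }B\cap\{\ell_{k,N}\le0\},\\+\infty&\text{elsewhere.}\end{cases}$$
The function $\psi_{\tau,N}$ is convex, is continuous on its compact domain, and is minimal at $0$. Thus the *test problem* $\Pi(\psi_{\tau,N})$ belongs to every class $\mathcal P(\mathcal G)$. Its only solution is $a_k=((-1)^k,1)$.

Call $\max\{\|z\|^2/s,\ 4\|z\|^2/s^2\}$ the *size* of a query $(j,s,z)$.

**Lemma 3.10.** *Let $\tau$ have stage $k$, and let $N,M\in\mathbb N$. Suppose that $\varphi$ is convex and lower semicontinuous, and that $\varphi\ge\psi_\tau+M\ell_{k,N}^+$ with equality on $B_M$. Then $\Pi(\varphi)$ and $\Pi(\psi_{\tau,N})$ give the same answer to every query of size at most $M$.*

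*Proof.* Only queries $(2,s,z)$ matter. Put $\ell=\ell_{k,N}$ and $F=\psi_\tau+\|\cdot-z\|^2/(2s)$. Let $q=(\xi,t)$ be the answer of the test problem, that is, the minimiser of $F$ on $B\cap\{\ell\le0\}$.

We first show that $q\in B_M$. This is clear if $t=0$. If $t>0$, lowering the second coordinate preserves feasibility and does not increase any penalty. So the function $t'\mapsto-\sqrt{1-t'}+(t'-z_2)^2/(2s)$ attains its minimum over $[0,t]$ at $t$. Hence $t<1$ and
$$\frac1{2\sqrt{1-t}}\le\frac{z_2-t}{s}\le\frac{\|z\|}s,$$
which gives $1-t\ge1/M$.

Next let $y\in B$ with $\ell(y)>0$, and put $y'=y/(1+2\ell(y))$. Since $\ell$ is affine and $\ell(0)\le-\frac12$, we have $y'\in B\cap\{\ell\le0\}$. As $F$ is convex and nonnegative, and $2F(0)=\|z\|^2/s\le M$,
$$F(q)\le F(y')\le F(y)+2\ell(y)F(0)\le F(y)+M\ell(y).$$
Consequently, for every $y\in\mathbb R^2$,
$$F(q)\le F(y)+M\ell^+(y)\le\varphi(y)+\|y-z\|^2/(2s).$$
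Equality holds throughout at $y=q$, because $\ell^+(q)=0$ and $q\in B_M$. So $q=\operatorname{prox}_{s\varphi}z$. ∎

*Proof of Theorem 3.4.* If $\omega$ is a majorant of $\mathcal G$, then $\Gamma_\omega=\Gamma$ for every problem in $\mathcal P(\mathcal G)$. Thus (1) implies (2) by Theorem 3.3. Clearly (2) implies (3).

Suppose that (3) holds and that $\mathcal G$ has no majorant.

*A gauge attached to the method.* Let $\tau$ have stage $k=k(\tau)$, and let $N\in\mathbb N$. On $\Pi(\psi_{\tau,N})$ the method converges almost surely to $a_k$. We may therefore choose first $n(\tau,N)\ge k$, and then $M(\tau,N)\in\mathbb N$, so that the following event has probability at least $1-2^{-k}$:

> $E(\tau,N)$: on this test problem, $\|x_{n(\tau,N)}-a_k\|<\frac12$, and the first $n(\tau,N)$ queries have size at most $M(\tau,N)$.

There are countably many histories. List them as $\tau^1,\tau^2,\dots$ and define the gauge
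$$\omega^*(N)=\max\{2^{k(\tau^i)}M(\tau^i,N'):\ i\le N,\ N'\le N\}.$$
Since $\omega^*$ is not a majorant, some $\omega\in\mathcal G$ satisfies $\omega(N)\ge\omega^*(N)$ for infinitely many $N$.

*A problem of growth $\omega$.* Start with the empty history $\tau_1$. Given $\tau_k=((N_l,K_l))_{l<k}$, let $i$ be its index in the list. Choose $N_k\ge i$, larger than all earlier $N_l$ and $K_l$, with $\omega(N_k)\ge\omega^*(N_k)$. Put $K_k=M(\tau_k,N_k)$, and append $(N_k,K_k)$ to obtain $\tau_{k+1}$. Then $K_k\le2^{-k}\omega(N_k)$. Define
$$\varphi=\psi_\emptyset+\sum_{k=1}^\infty K_k\,\ell_{k,N_k}^+ .$$
This function is convex, lower semicontinuous and nonnegative, and $\varphi(0)=0$. On $B_\nu$ the terms with $N_k\ge\nu$ vanish, so
$$\varphi\le1+\sum_{k:\,N_k<\nu}2^{-k}\omega(N_k)\le2\omega(\nu)\quad\text{on }B_\nu.$$
Since $(1-1/\nu)B\subset B_\nu$, we have $\overline{\operatorname{dom}\varphi}=B$, and $\varphi$ has growth $\omega$ at every point of $B$. The solution set is $[-1,1]\times\{1\}$. Hence $\Pi(\varphi)\in\mathcal P(\mathcal G)$.

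*Divergence.* We have $\varphi\ge\psi_{\tau_k}+K_k\ell^+_{k,N_k}$. Equality holds on $B_{K_k}$, because $N_l>K_k$ for $l>k$. Put $n_k=n(\tau_k,N_k)$. By Lemma 3.10 and induction on the steps, the runs on $\Pi(\varphi)$ and $\Pi(\psi_{\tau_k,N_k})$ coincide up to step $n_k$ whenever $E(\tau_k,N_k)$ occurs.

By the Borel–Cantelli lemma, almost surely all but finitely many of these events occur. The run on $\Pi(\varphi)$ then satisfies $\|x_{n_k}-a_k\|<\frac12$ for all large $k$. As $n_k\to\infty$ and $\|a_{k+1}-a_k\|=2$, it diverges almost surely. This contradicts (3). ∎

**Remark 3.11.** Even for real-valued data, a method needs arbitrarily small parameters, as in Step 2, or unbounded query points. Suppose that a deterministic method, run on $\Pi(\psi_{\emptyset,1})$, queries bounded points with parameters bounded away from zero. Then all its queries have size at most some $M\in\mathbb N$. By Lemma 3.10, it has the same outputs on $\Pi(\psi_{\tau,M})$, where $\tau=((1,M))$. These two problems have the different unique solutions $a_1$ and $a_2$.

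For the last two theorems we encode a sequence in a problem. The construction is suggested by Knopp's core of a sequence [6]. Let $\{\mathbf e_j\}$ be the standard basis of $\ell^2$.

**Lemma 3.12.** *To every sequence $\sigma=(\sigma_k)_{k\ge1}$ in $\ell^2$ with $\sigma_1=0$ and $\|\sigma_k\|\le k$ one can assign a function $\varphi_\sigma$ on $\ell^2\times\mathbb R$ such that $\Pi(\varphi_\sigma)$ has the following properties.*

(a) *If $\xi$ is a strong cluster point of $\sigma$, then $(\xi,1)\in\Gamma$.*

(b) *If $\langle\sigma_k,\mathbf e_j\rangle=\beta$ for all large $k$, then $\langle\xi,\mathbf e_j\rangle=\beta$ for every $(\xi,1)\in\Gamma$.*

(c) *For a positive integer $N\ge\|z\|/s$, the answer $\operatorname{prox}_{s\varphi_\sigma}z$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_N$.*

(d) *If the $\sigma_k$ are rational and a program lists them, then the resolvents are computable.*

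*Proof.* Put $p_k=(\sigma_k,1-1/k)$, let $D$ be the closed convex hull of these points, and define
$$\Psi(v)=\sup_k\{\langle v,p_k\rangle-(k^2-1)\}.$$
Let $\varphi_\sigma$ be the Fenchel conjugate $\Psi^*$. Since $p_1=0$, we have $\Psi\ge0=\Psi(0)$, and hence $\varphi_\sigma\ge0=\varphi_\sigma(0)$. Also $\varphi_\sigma(p_k)\le k^2-1$. As $\Psi$ is at most the support function of $D$, we have $\varphi_\sigma=+\infty$ outside $D$. Thus $\overline{\operatorname{dom}\varphi_\sigma}=D$, which gives (a).

In (b), there is $K$ with $|\langle\sigma_k,\mathbf e_j\rangle-\beta|\le K/k$ for all $k$. Hence $|\langle\xi,\mathbf e_j\rangle-\beta|\le K(1-t)$ for all $(\xi,t)\in D$. Take $t=1$.

For (c), Moreau's decomposition [2] gives $\operatorname{prox}_{s\varphi_\sigma}z=z-s\operatorname{prox}_{\Psi/s}(z/s)$. Let $\Psi_N$ be the maximum of the first $N$ terms defining $\Psi$, and put $v=\operatorname{prox}_{\Psi_N/s}(z/s)$. This proximal mapping is nonexpansive and fixes $0$, so $\|v\|\le N$. For $k>N$,
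$$\langle v,p_k\rangle-(k^2-1)\le(k+1)(N-k+1)\le0\le\Psi_N(v).$$
So $\Psi(v)=\Psi_N(v)$. Since $\Psi\ge\Psi_N$, it follows that $v=\operatorname{prox}_{\Psi/s}(z/s)$.

For (d), note that $v$ is supported on the finitely many coordinates used by $z,p_1,\dots,p_N$. It minimises an explicit function on a known finite-dimensional ball, with known constants of Lipschitz continuity and strong convexity. A grid search therefore approximates it to any accuracy. The other resolvents are $I$ and $P_L$. ∎

*Proof of Theorem 3.5.* (1) Let $p$ be the solution, and define
$$r(x,k)=\sum_i\|(I-T_1^{f_i})x\|+\sum_i\|(I-T_1^{g_i})A_ix\|+\sum_{i\ne j}\|(I-T^{g_j}_{1/k})A_ix\|.$$
List the pairs $(x,k)$, with $x$ in a fixed countable dense set and $k\in\mathbb N$. Let $x_n$ be the first entry of a pair minimising $r$ among the first $n$ pairs. By (3.3), $r(p,k)\to0$. Since $r(\cdot,k)$ is continuous, these minimal values tend to zero.

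Suppose that $\|x_n-p\|\ge\varepsilon>0$ along a subsequence. Let $x_n'$ be the point of the segment $[p,x_n]$ at distance $\varepsilon$ from $p$. If $T$ is nonexpansive, $Ta=a$, $\gamma=\|b-Tb\|$ and $c=(1-\eta)a+\eta b$ with $\eta\in[0,1]$, then
$$\|Tc-c\|^2=(1-\eta)\|Tc-a\|^2+\eta\|Tc-b\|^2-\eta(1-\eta)\|a-b\|^2\le2\gamma\|c-a\|+\gamma^2.$$
Hence $(I-T_1^{f_i})x_n'\to0$ and $(I-T_1^{g_i})A_ix_n'\to0$. By convexity, $d(A_ix_n',D_j)\le d(A_ix_n,D_j)\to0$. A cluster point of $\{x_n'\}$ is therefore a second solution, a contradiction.

(2) Suppose that such a method exists. We construct $\sigma$ in stages, starting with $\sigma_1=0$. At stage $j$, an initial segment of length at least $j$ has been fixed. Continue it provisionally by the constant $j\mathbf e_j$. By Lemma 3.12(a) and (b), the resulting problem has the unique solution $(j\mathbf e_j,1)$. So some output satisfies $\|x_{n_j}\|>j-1$. By (c), a finite initial segment of the provisional sequence determines the first $n_j$ steps. Fix such a segment, extending the previous one, and append one term $0$.

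The final sequence has infinitely many zero terms, and each of its coordinates is eventually zero. So $(0,1)$ is the only solution of $\Pi(\varphi_\sigma)$. On this problem $\|x_{n_j}\|>j-1$ for every $j$. The outputs are unbounded and cannot converge weakly. ∎

*Proof of Theorem 3.6.* Enumerate effectively all programs that print a finite or infinite list of rational vectors. Define signs $\chi_{k,j}$ for $k\ge j$, starting with $\chi_{j,j}=1$. For $k>j$, run program $j$ for $k$ steps. Let $a$ be the $\mathbf e_j$-coordinate of the last vector printed, or $a=0$ if there is none. Set
$$\chi_{k,j}=\begin{cases}-\chi_{k-1,j}&\text{if }\chi_{k-1,j}\,a>2^{-j-1},\\ \chi_{k-1,j}&\text{otherwise,}\end{cases}\qquad \sigma_k=\sum_{j<k}2^{-j}\chi_{k,j}\mathbf e_j.$$
The sequence $\sigma$ is listed by a program and lies in a compact subset of the unit ball. By Lemma 3.12, $\Pi(\varphi_\sigma)$ has computable resolvents and $\Gamma\ne\emptyset$.

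Suppose that a computable sequence converges weakly to $(\xi,1)\in\Gamma$. After perturbing its $n$th term by at most $2^{-n}$, we may assume that it is printed by some program $j$. The numbers $a$ used to define $\chi_{k,j}$ then converge to $\langle\xi,\mathbf e_j\rangle$ as $k\to\infty$.

If $\chi_{k,j}$ changed sign infinitely often, these numbers would be above $2^{-j-1}$ infinitely often and below $-2^{-j-1}$ infinitely often. So $\chi_{k,j}$ is eventually a constant $\chi$, and therefore $\chi\langle\xi,\mathbf e_j\rangle\le2^{-j-1}$. But Lemma 3.12(b) gives $\chi\langle\xi,\mathbf e_j\rangle=2^{-j}$, a contradiction. ∎

We record three cases in which a suitable gauge is known in advance.

**Corollary 3.13.** *Under Assumption 2.1 and (B1)–(B3), Algorithm 3.1 converges strongly to $\hat x=P_\Gamma h(\hat x)$ in each of the following cases.*

1. *Every $\varphi_j$ is real-valued on $D_j$, and $\omega\equiv1$.*
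2. *Some $p\in\Gamma$ has $A_ip\in\operatorname{int}\operatorname{dom}\varphi_j$ for all $i\ne j$, and $\omega\equiv1$.*
3. *$H_2=\mathbb R^d$, every $\varphi_j$ is semialgebraic, and $\omega(k)=2^k$.*

*Proof.* In case (1), $\Gamma_\omega=\Gamma$.

In case (2), $A_i((1-\eta)\hat x+\eta p)\in\operatorname{dom}\varphi_j$ for $0<\eta\le1$ and $i\neq j$. Hence $\hat x\in\overline{\Gamma_\omega}$.

In case (3), let $y\in D_j$, and take $y_0$ in the relative interior of $\operatorname{dom}\varphi_j$. The function $u\mapsto\varphi_j(y+(y_0-y)/u)$ is real-valued and semialgebraic on $[1,\infty)$. Such a function is eventually bounded by a power of $u$ [4, Section 2.6]. So $\Gamma_\omega=\Gamma$.

In each case Theorem 3.3 applies. ∎

## 4. Applications and example

**4.1. Split convex minimisation.** Taking $f_i=g_i=0$ and $P_i=Q_i=0$ gives the problem of finding
$$x\in\bigcap_i\big(F(S_i)\cap\operatorname*{arg\,min}_{C_i}\phi_i\big)\quad\text{with}\quad A_ix\in\operatorname*{arg\,min}_{D_i}\varphi_i\cap\bigcap_jD_j\quad\text{for all }i.\tag{4.1}$$
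The resolvents are now proximal mappings. Every model $\Pi(\varphi)$ is of this form, so Corollary 3.13 and Theorem 3.4 give the following.

**Corollary 4.1.** *Under Assumption 2.1, Algorithm 3.1 with $\omega\equiv1$ solves (4.1) whenever each $\varphi_j$ is real-valued on $D_j$. If the value $+\infty$ is allowed, no resolvent method solves all such problems, even for $m=2$ in $\mathbb R^2$.*

**4.2. Displacement sets of nonexpansive mappings.** For a nonexpansive $N:H\to H$, Pazy's theorem [12] states that $-N^nx/n$ converges to the least-norm point of $\overline{\operatorname{ran}}(I-N)$. No analogous method exists once a linear constraint is added.

**Corollary 4.2.** *Let $L=\mathbb R\times\{1\}$. No method, deterministic or randomised, which accesses a nonexpansive $N:\mathbb R^2\to\mathbb R^2$ only through finitely many evaluations per step converges almost surely to a point of $L\cap\overline{\operatorname{ran}}(I-N)$ whenever this set is nonempty.*

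*Proof.* For $N=I-\operatorname{prox}_\varphi$ we have $\overline{\operatorname{ran}}(I-N)=\overline{\operatorname{dom}\partial\varphi}=\overline{\operatorname{dom}\varphi}$ [2]. Such a method would solve every consistent planar $\Pi(\varphi)$. This contradicts Theorem 3.4 for the family of all gauges. ∎

**4.3. An example.** The effect of the cross constraints can be computed exactly.

**Example 4.3.** Let $m=2$, $H_1=H_2=C_1=C_2=D_1=\mathbb R$ and $D_2=(-\infty,0]$. Let $A_1x=x$, $A_2x=-x$ and $S_ix=\{x\}$, with all other data zero. Condition (1.1) says $x\ge0$, and (1.2) says $x\le0$. So $\Gamma=\{0\}$, which is also the set $\Omega$ of [1].

Start from $x_0=x_1=1$, with every contraction equal to the constant $1$. Algorithm 3.1 of [1] gives $x_n=1$ for all $n$, and its limit is not a solution.

In the present Algorithm 3.1, take $\theta_n=0$, $\alpha_n=1/(n+1)$ and exact resolvents. For $x_n>0$ the only nonzero $e_{n,ij}$ is $e_{n,12}=x_n$. Hence $z_{n,1}=\frac34x_n$, $z_{n,2}=x_n$ and $y_n=\frac78x_n$. It follows that $(n+1)x_{n+1}=1+\frac78nx_n$, and so
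$$x_n=\frac8n\Big(1-\Big(\frac78\Big)^n\Big)\to0 .$$
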